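# MINIMIZING THE SPECTRAL COST OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the spectral method are expressed through the quantity $\sum_i w_i\sigma_i^2$, where $w_i$ is the weight of the $i$th component and $\sigma_i^2$ is its largest variance in any direction. We ask whether this quantity can itself be minimized. Given any $N$ points in $\mathbb R^n$, we find in randomized polynomial time a partition into at most $k$ classes whose value is within a factor $\log^{O(1)}N$ of the optimum. No separation, weight bound, or distributional assumption is needed. By comparison, spectral projection followed by $k$-means loses a factor $\Theta(k)$. We also show that a loss of $\Omega(\log N)$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Key words.** mixture models, spectral projection, clustering, approximation algorithms

**AMS subject classifications.** 62H30, 68Q17, 68W25

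## 1. Introduction.

Suppose that a sample $S\subset\mathbb R^n$ is divided into classes $S_1,\dots,S_k$. Let $\mu_i$ be the mean of $S_i$ and $\hat\sigma_i^2$ its largest variance in any direction. Kannan, Salmasian, and Vempala [12, Theorem 1] showed that the span $W$ of the top $k$ singular vectors of the sample satisfies

$$\sum_{i=1}^k|S_i|\,d(\mu_i,W)^2\le k\sum_{i=1}^k|S_i|\,\hat\sigma_i^2 .$$

The inequality holds for every partition of every point set. We call the sum on the right the *spectral cost* of the partition. It is the $k$-means cost with the trace of each covariance matrix replaced by its largest eigenvalue, so isotropic noise does not make it grow with the dimension.

In the analysis of mixtures, the partition is the unknown truth and its cost appears in a hypothesis. In this paper we treat the cost as an objective. *Given only the points and $k$, can one find a partition of nearly minimum spectral cost?* The question remains meaningful when the components overlap and the true partition cannot be recovered.

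**1.1. Recent theoretical work.** Spectral projection was analyzed for spherical Gaussians in [18] and for logconcave components in [12, 1]. Kumar and Kannan [15] and Awasthi and Sheffet [3] gave deterministic conditions for recovery. These involve the norm of the *sum* of the scatter matrices of the classes. The spectral cost is the sum of their *norms*, which can be $k$ times larger. Diakonikolas, Kane, Lee, and Pittas [8] obtained the optimal separation for components of bounded covariance. All these recovery results assume separated means.

Without separation, the best guarantee we know of for the spectral cost comes from the usual analysis of projection, as in [3]. Let OPT be the minimum cost. The squared $(k+1)$st singular value of the data is at most OPT, and the $k$-means optimum inside $W$ is at most $k\cdot\mathrm{OPT}$. Hence a constant-factor $k$-means algorithm [14], run inside $W$, gives cost $O(k)\cdot\mathrm{OPT}$.

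More is known about finding a single class of small variance. Bhattacharyya, Kannan, and Kumar [4] showed that this is APX-hard for subsets of a prescribed size. Zhu, Jiao, and Steinhardt [19] gave constant-factor guarantees when the class contains most of the points. For a class of weight $\alpha$, the multifilter of Diakonikolas, Kane, and Kongsgaard [7] retains most of the class and loses a factor $O(\log^2(2/\alpha))$ in variance. These results do not produce a partition into $k$ classes.

**1.2. New results.** We give a polylogarithmic approximation that uses at most $k$ classes and discards no points (Theorem 3). We also show that a logarithmic loss is necessary (Theorem 2), whereas $k$-means can be approximated within a constant. Table 1 summarizes the bounds.

TABLE 1. *Approximating the spectral cost.*

| Method | Classes | Ratio |
|---|---|---|
| Projection, then $k$-means | $k$ | $\Theta(k)$ |
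| This paper | $k$ | $O(\log^{25}N)$ |
| This paper | $1.08k$ | $O(\log^4N)$ |
| Any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | $k$ | $\Omega(\log N)$ |

The main difficulty is to remove the last few extra classes. For $k$-median, the corresponding step [16] uses the triangle inequality, and the spectral cost has no substitute for it. For example, take the points $e_1,\dots,e_k$ together with $k$ copies of each $(1+k^{-1/2})e_j$. The simplex and the $k$ atoms form $k+1$ classes of total cost at most 1. Merging any two of them costs $\Omega(k)$. Yet $\mathrm{OPT}\le1$, because each vertex can join its own atom.

Our algorithm starts with singletons and halves the number of extra classes in each round. It marks classes whose points could cheaply be served elsewhere, ignoring conflicts between these alternatives. If many classes are marked, then averaging the alternatives with the current partition saves enough classes to finish. If few are marked, we prove that almost all the unmarked classes can be matched to distinct optimal classes. We then keep the unmarked classes and recluster the remaining points. The cost of doing so depends almost entirely on OPT, so the losses of successive rounds add instead of multiplying.

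**1.3. Notation.** The input $S$ is a multiset of $N\ge2$ points, and $\ell=\lceil\log_2N\rceil+1$. A *weight* is a function $z:S\to\mathbb R_+$, and a subset is identified with its indicator. We write $|z|=\sum_xz(x)$ and $\langle y,z\rangle=\sum_xy(x)z(x)$, and $\mu(z)$ for the mean. Let

$$\Phi(z,c)=\max_{\|v\|=1}\sum_xz(x)\,(v\cdot(x-c))^2,\qquad \Phi(z)=\Phi(z,\mu(z))=\min_c\Phi(z,c).$$

The cost of a partition is $\sum_i\Phi(S_i)$. Both functions are monotone and homogeneous in $z$, and $\Phi(z,c)$ is subadditive in $z$.

A *cover* of $Y\subseteq S$ with fixed centers $(a_g)_{g\in F}$ consists of *free weights* $z_j$ and *loads* $b_g$, supported on $Y$, whose sum is at least 1 on $Y$. Its *height* is $\sum_j\max z_j$, and its *cost* is

$$\sum_j\Phi(z_j)+\sum_{g\in F}\Phi(b_g,a_g).$$

It is *integral* if the free weights and loads are sets that partition $Y$.

We treat eigenvector computations and semidefinite programs as exact polynomial-time operations. Each randomized subroutine is repeated until its failure probability is negligible. All implied constants are absolute.

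## 2. Two lower bounds.

We first show that a single projection cannot beat the factor $k$, whatever is done afterwards. The example consists of many copies of the configuration in [12, Figure 1].

THEOREM 1. *For every even $k$ and every $s$, there is a point set with the following property. If the class of each point depends only on its projection to the top $s$ singular vectors, then the partition costs at least $(k/16)\,\mathrm{OPT}$.*

*Proof.* For orthonormal vectors $e,f_j,g_l$, take all the points

$$\sqrt k\,j\,e\pm\sqrt{k/2}\,f_j\pm2\sqrt s\,g_l\qquad(1\le j\le k/2,\ 1\le l\le s).$$

Classifying by $j$ and the first sign shows that $\mathrm{OPT}\le4N$. The second moment matrix is diagonal. Its entries are 1 for each $f_j$ and larger for the other $s+1$ vectors. So the projection does not see the first sign, and every class is invariant under changing it.

Let $\pi$ be the largest fraction of a class having a common value of $j$. The variance of the class is $\pi k/2$ along that $f_j$, and at least $(1-\pi)k/2$ along $e$. One of these is at least $k/4$. ∎

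THEOREM 2. *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates OPT within a factor $c\log N$.*

*Proof.* Take a set cover instance with $\nu$ sets, at most $\nu$ elements, and optimum $\tau\ge1$. It is NP-hard to approximate $\tau$ within $c'\log\nu$, for some constant $c'>0$ [9]. Put

$$d=16\nu^3,\qquad M=d^8,\qquad R=2\nu d^3,\qquad k=\nu d.$$

Make $d$ copies of every set, $k$ copies in all. For each element, draw $M$ independent *tuples*, each consisting of one uniformly random copy of every set containing the element. Hoeffding's inequality with deviation $d^{-2}$ has failure probability $2e^{-2d^4}$. By a union bound, the following hold with high probability.

(i) Two distinct copies lie together in at most $2\nu M/d^2$ tuples.

(ii) For every element and every family $\mathcal H$ of copies, the fraction of the element's tuples that miss $\mathcal H$ is within $d^{-2}$ of its expectation.

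Take orthonormal vectors $e_a$ for the copies and $f_t$ for the tuples. The data consist of each $e_a$ with multiplicity $kM$, and one point $x_t=Rf_t+\sum_{a\in t}e_a$ for each tuple. Since $N$ is polynomial in $\nu$, it suffices to prove

$$\tau dR^2/4\le\mathrm{OPT}\le2\tau dR^2 .$$

For the upper bound, give each $e_a$ its own class. Put $x_t$ in the class of some $a\in t$ that is a copy of a set in an optimal cover. With $y_t=\sum_{b\in t\setminus\{a\}}e_b$, this class costs at most $R^2+\|\sum_{t\ni a}y_ty_t^T\|$. By (i), the row sums of this matrix are at most $2\nu^2M/d^2\le R^2$. Only $\tau d$ classes can have nonzero cost.

For the lower bound, suppose a partition costs at most $\tau dR^2/4$, which is at most $M/16$. For each $a$, some class contains $e_a$ at least $M$ times, so its mean is within $1/4$ of $e_a$. This is a bijection between copies and classes. Let $\mathcal H$ consist of the copies whose classes contain some $x_t$. Each of these classes costs at least $(R-1/4)^2\ge R^2/2$, so $|\mathcal H|\le\tau d/2$.

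If $x_t$ lies in the class of $a\notin t$, it contributes at least $9/16$ in the direction $e_a$. Hence at most $M/8$ tuples miss $\mathcal H$.

Now choose each set independently, with probability equal to the fraction of its copies in $\mathcal H$. In expectation at most $\tau/2$ sets are chosen, and therefore at least $\tau/2$ elements are uncovered. By (ii), at least $M(\tau/2-\nu/d^2)\ge M/4$ tuples miss $\mathcal H$. This is a contradiction. ∎

## 3. An iterative algorithm.

The case $\mathrm{OPT}=0$ is trivial. Otherwise we may assume that we know a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Indeed, if $d$ is the largest diameter of an optimal class, then $d^2/2\le\mathrm{OPT}\le Nd^2$. So we try $B=2^jd^2$ for all pairwise distances $d$ and all $0\le j\le\ell$, and keep the best result.

The algorithm maintains a partition $A_1,\dots,A_K$ into nonempty classes, with means $a_1,\dots,a_K$, cost $H$, and *excess* $r=K-k$. While $r>0$, let

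$$\lambda=C\ell^{15}(B+H)/r,$$

where $C$ is a large constant. An index $g$ is *$m$-reducible* if there are weights with

$$A_g=b_{g0}+\sum_{l\in[K]\setminus\{g\}}b_{gl},\qquad |b_{g0}|\le m,\qquad\sum_{l\in[K]\setminus\{g\}}\Phi(b_{gl},a_l)\le\lambda. \tag{1}$$

In words, all but mass $m$ of the class can be sent cheaply to other centers. This is tested by a semidefinite program.

A *move* is either a single 0-reducible index, or a set $J$ of $m$-reducible indices, for some integer $1\le m\le2N$, such that

$$2\le|J|\le2r\qquad\text{and}\qquad m\,\Phi(a_J)\le\lambda|J|. \tag{2}$$

Here $a_J$ is the multiset $\{a_g:g\in J\}$. A *weak move* is defined in the same way, with $80\ell\lambda$ in place of $\lambda$ in (2).

> **ALGORITHM.** Start with $N$ singleton classes. Repeat while $r>0$:
>
> 1. Set $D=\emptyset$. While $|D|<5r$ and the search of Lemma 11 finds a weak move disjoint from $D$, add its indices to $D$.
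> 2. Let $Y=\bigcup_{g\in D}A_g$ and $F=[K]\setminus D$. Form a cover of $Y$ with fixed centers $(a_g)_{g\in F}$:
>    - If $|D|\ge5r$, use the cover of Lemma 12.
>    - Otherwise apply Lemma 9 with $k'=|D|-r+\lfloor r/10\rfloor$. (If $k'<0$, abandon this value of $B$.)
> 3. Make the cover integral by Lemma 10. Add each load $b_g$ to $A_g$, and replace the classes indexed by $D$ with the nonempty free sets.

THEOREM 3. *For any $N$ points in $\mathbb R^n$, any $k$, and any $0<\delta<1$, the algorithm runs in time polynomial in $N$, $n$, and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a partition into at most $k$ classes of spectral cost $O(\log^{25}N)\cdot\mathrm{OPT}$.*

*Remark.* We have not optimized the exponent. One application of Lemmas 9 and 10, with no fixed centers, gives at most $1.08k$ classes of cost $O(\log^4N)\cdot\mathrm{OPT}$.

For the mixtures studied in [12], we obtain a guarantee with no condition on the means.

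COROLLARY 4. *Consider a mixture of $k$ logconcave distributions in $\mathbb R^n$ with weights $w_i\ge\varepsilon$ and maximum variances $\sigma_i^2$. Suppose we have $N\ge C'(n/\varepsilon)\log^5(2nk/\delta)$ samples, where $C'$ is a large constant. With probability at least $1-\delta$, the algorithm finds at most $k$ classes whose empirical weights and maximum variances satisfy*

$$\sum_j\hat w_j\hat\sigma_j^2\le O(\log^{25}N)\sum_iw_i\sigma_i^2 .$$

## 4. Analysis.

**4.1. Preliminaries.** The first lemma says that one part of a set can follow another part to its center.

LEMMA 5. *Let $X_i,X_i'\subseteq T_i$ satisfy $|X_i'|\le\rho|X_i|$ for each $i$. Then for every $c$,*

$$\Phi\Big(\sum_iX_i',c\Big)\le(2+4\rho)\sum_i\Phi(T_i)+4\rho\,\Phi\Big(\sum_iX_i,c\Big).$$

*Proof.* Fix a unit vector $v$ and let $t_i=v\cdot(\mu(T_i)-c)$. Then

$$\sum_{x\in X_i'}(v\cdot(x-c))^2\le2\Phi(T_i)+2|X_i'|t_i^2,\qquad |X_i|t_i^2\le2\Phi(T_i)+2\sum_{x\in X_i}(v\cdot(x-c))^2.$$

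Combine the two inequalities and sum over $i$. ∎

The next lemma finds weights that can be merged cheaply. Its proof adapts the sweep-cut argument for Cheeger's inequality and the charging used in recursive spectral partitioning [13]. We write $u_U=\sum_{j\in U}u_j$.

LEMMA 6. *Let $u_1,\dots,u_M$ be weights whose sum is nonzero and takes values in $\{0\}\cup[0.99,1]$. Put $\phi=0.01/\log_2(100M)$. In polynomial time one can find $U$ with $u_U\neq0$ such that*

(a) $\langle u_U,u_U\rangle\ge0.96|u_U|$;

(b) $\Phi(u_U)\le17\phi^{-2}\sum_{j\in U}\Phi(u_j)$;

(c) $2\langle u_j,u_U-u_j\rangle\ge\phi\min(|u_j|,|u_U|-|u_j|)$ *for all $j\in U$.*

*Proof.* Let $V=\sum_j|u_j|$ and $U_0=\{j:|u_j|\ge V/(100M)\}$. Call a nonempty $U\subseteq U_0$ *thick* if

$$\langle u_U,u_U\rangle\ge|u_U|\big(0.97-\phi\log_2(V/|u_U|)\big).$$

Every thick set satisfies (a). The weights outside $U_0$ have total mass at most $0.01V$. Hence $\langle u_{U_0},u_{U_0}\rangle\ge0.99V-0.02V$, and $U_0$ is thick.

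Call a split $U=U_1\sqcup U_2$ *sparse* if $2\langle u_{U_1},u_{U_2}\rangle<\phi\min(|u_{U_1}|,|u_{U_2}|)$. If a thick set has a sparse split, then one side is thick. Indeed, the logarithm increases by at least 1 on the lighter side, and this pays for the lost cross term.

Given a thick $U$, let $v$ be a direction attaining $\Phi(u_U)$ and put $t_j=v\cdot\mu(u_j)$. Examine the splits obtained by thresholding $t_j$ and those that separate a single index. If one is sparse, pass to a thick side and repeat. When none is sparse, (c) holds.

To prove (b), translate so that 0 is a median of the $t_j$ under the masses $|u_j|$. With all sums over $U$, put

$$f_j=t_j|t_j|,\qquad \Sigma=\sum_j|u_j|t_j^2,\qquad \mathcal E=\sum_{j,l}\langle u_j,u_l\rangle(t_j-t_l)^2.$$

Integrating over thresholds gives the first inequality below. The second follows from the Cauchy–Schwarz inequality, $|f_j-f_l|\le|t_j-t_l|(|t_j|+|t_l|)$, and $\langle u_j,u_U\rangle\le|u_j|$:

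$$\phi\Sigma\le\sum_{j,l}\langle u_j,u_l\rangle|f_j-f_l|\le\sqrt{4\Sigma\mathcal E}.$$

Since $(t_j-t_l)^2\le2(v\cdot x-t_j)^2+2(v\cdot x-t_l)^2$ for every $x$, and $u_U\le1$, we have $\mathcal E\le4\sum_j\Phi(u_j)$. Thus $\Sigma\le16\phi^{-2}\sum_j\Phi(u_j)$. Finally, $\Phi(u_U)\le\sum_j\Phi(u_j)+\Sigma$. ∎

LEMMA 7. *Let $\{P_i\}$ and $\{T_g\}$ be two partitions of a nonempty subset of $S$. There are nonempty families $I,J$ of nonempty parts, with unions $P_I,T_J$, such that*

(a) $|P_I\cap T_J|\ge\frac12|P_I\cup T_J|$;

(b) $\Phi(P_I\cup T_J)\le O(\ell^2)\big(\sum_{i\in I}\Phi(P_i)+\sum_{g\in J}\Phi(T_g)\big)$;

(c) *each part in $I$ or $J$ has an $\Omega(1/\ell)$ fraction of its points in $P_I\cap T_J$.*

*Proof.* Apply Lemma 6 to the weights $\frac12P_i$ and $\frac12T_g$, so that $u_U=\frac12(P_I+T_J)$. Let $s$ and $d$ be the sizes of the intersection and symmetric difference of $P_I$ and $T_J$. Lemma 6(a) reads $s+d/4\ge0.96(s+d/2)$. So $d\le s$, which is (a). Part (b) follows from $P_I\cup T_J\le2u_U$.

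For $i\in I$, we have $|u_U|-|P_i|/2\ge s/2\ge|P_i|/4$. Lemma 6(c) therefore gives $|P_i\cap T_J|\ge\phi|P_i|/2$. The argument for $J$ is symmetric. ∎

We also need to find a single cheap weight subject to a linear constraint. The proof is deferred to section 4.5.

LEMMA 8. *Let $Y$ be a multiset of at most $N$ points, $p$ a weight on $Y$, and $s\le|p|$. In randomized polynomial time one can find $z\in[0,1]^Y$ with $\langle p,z\rangle\ge s$ and*

$$\Phi(z)\le2\min\{\Phi(T):T\subseteq Y,\ \langle p,T\rangle\ge s\}.$$

**4.2. Computing and rounding covers.**

LEMMA 9. *Suppose $Y$ has an integral cover of cost $B'$ with at most $k'$ free sets. Without knowing $B'$, one can find in randomized polynomial time a cover with the same fixed centers, height at most $k'/0.97$, and cost at most $2B'/0.97$.*

*Proof.* We use multiplicative weights [2]. Put $w=k'+1$, and let $p$ be a probability distribution on $Y$. For each multiple $s$ of $1/(100w)$ in $[0,1]$, compute two objects:

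- the free weight given by Lemma 8;
- if feasible, the cheapest loads with $\sum_gb_g\le1$ and $\langle p,\sum_gb_g\rangle\ge s$.

By dynamic programming, choose $k'$ of these free weights, with repetition, and one system of loads. Require the thresholds to sum to at least $0.99$, and minimize the total cost. Rounding down the $p$-masses in the assumed cover shows that this cost is at most $2B'$. The sum $y$ of the chosen weights satisfies $0\le y\le w$ and $\langle p,y\rangle\ge0.99$.

Do this for $T=\lceil10^4w\ln N\rceil$ rounds. In round $t$ use $p\propto\exp(-0.01G_{t-1}/w)$, where $G_t=y_1+\dots+y_t$. Since $e^{-0.01a}\le1-0.0099a$ on $[0,1]$,

$$\sum_{x\in Y}e^{-0.01G_T(x)/w}\le Ne^{-0.0098T/w}.$$

So $G_T\ge0.97T$ on $Y$. Divide all the chosen weights by $0.97T$ and add up the loads at each center. ∎

LEMMA 10. *There is $L=\Theta(\ell^4)$ with the following property. A cover of height $h$, with $O(N^3)$ free weights and at most $N$ fixed centers, can be made integral in randomized polynomial time. The result has at most $h/0.96$ free sets, and the cost grows by a factor of at most $L$.*

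*Proof.* Decrease the weights so that they sum to exactly 1 on $Y$. Initially all free weights are *active*. A point is *live* if its total active weight is at least $0.99$.

While live points exist, apply Lemma 6 to the restrictions $u_j$ of the active weights to the live points. Record $u_U$ and deactivate the indices in $U$. By Lemma 6(a), $\sum_{j\in U}\max z_j\ge\max u_U\ge0.96$, so at most $h/0.96$ weights are recorded. By Lemma 6(b), their total cost is $O(\ell^2)\sum_j\Phi(z_j)$.

Let $y_1,\dots,y_M$ list the recorded weights and the loads. Let $c_j$ be the mean of $y_j$ in the first case and its fixed center in the second. All weight deactivated at a point while it is live is recorded. Hence $\sum_jy_j\ge0.01$ on $Y$.

We round with exponential clocks [5]. Draw independent standard exponential variables $E_j$, and assign $x$ to the index minimizing $E_j/y_j(x)$. The minimum is exponential with rate at least $0.01$. With probability at least $0.9$, it is at most $100\ln(10N)$ for all $x$. In that case the indicator of the $j$th set is at most $100\ln(10N)\,y_j/E_j$, and the cost is at most

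$$100\ln(10N)\sum_j\Phi(y_j,c_j)/E_j .$$

With probability at least $0.9$, every $E_j$ is at least $1/(10M)$. Also, $\mathsf E[E_j^{-1};\,E_j\ge1/(10M)]\le1+\ln(10M)$. By Markov's inequality, this step loses a factor $O(\ell^2)$ with probability at least $0.7$. ∎

**4.3. Proof of Theorem 3.** The proof rests on three lemmas. The first implements the search, and the other two treat the two cases of step 2.

LEMMA 11. *If some move is disjoint from $D$, then a weak move disjoint from $D$ can be found in randomized polynomial time.*

*Proof.* Single indices are tested directly. For a move $J$ satisfying (2), try every choice of $m$, of $j=|J|$, and of a member $g_0$. Put $t=\lambda j/m$. Keep the $m$-reducible indices outside $D$ with $\|a_g-a_{g_0}\|\le2\sqrt t$. They include $J$.

Apply Lemma 8 to their means, with $p\equiv1$ and $s=j$, and scale the result down. This gives $0\le z\le1$ with $|z|=j$ and $\Phi(z)\le2t$. Sample each index $g$ independently with probability $z(g)$.

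We use two standard facts. First, a sum of independent Bernoulli variables with integer mean $j$ is at least $j$ with probability at least $1/2$ [11]. Second, independent positive semidefinite $d\times d$ matrices $X_g$ of norm at most $R$ satisfy [17, Theorem 5.1.1]

$$\mathsf E\Big\|\sum_gX_g\Big\|\le(e-1)\Big\|\sum_g\mathsf EX_g\Big\|+R\ln d.$$

The vectors $a_g-\mu(z)$ have length at most $4\sqrt t$ and span at most $N$ dimensions. So the expected value of $\Phi$ on the sample is at most $4t+16t\ln N\le20\ell t$. With probability at least $1/4$, the sample has at least $j$ members and $\Phi\le80\ell t$. Any $j$ of its members then form a weak move. ∎

LEMMA 12. *If step 1 ends with $|D|\ge5r$, then one can construct a cover of $Y$ with height at most $\frac34|D|$ and cost $O(H+\ell\lambda r)$.*

*Proof.* Each $g\in D$ has a decomposition (1). Let $b_l=\sum_{g\in D\setminus\{l\}}b_{gl}$. Take

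- the load $\frac12b_l$ for each $l\in F$;
- the free weight $\frac12(A_l+b_l)$ for each $l\in D$;
- the free weight $\frac12\sum_{g\in J}b_{g0}$ for each chosen weak move with $|J|\ge2$.

These sum to 1 on $Y$. Since $b_l$ vanishes on $A_l$, every free weight is at most $1/2$. There are at most $\frac32|D|$ of them, which gives the bound on the height.

For the cost, measure $A_l+b_l$ about $a_l$, and use

$$\Phi\Big(\sum_{g\in J}b_{g0}\Big)\le2\sum_{g\in J}\Phi(A_g)+2m\,\Phi(a_J).$$

The bound follows from (1), the definition of a weak move, and $|D|<7r$. ∎

The next lemma is the main step. Put $\eta=1/(10L\ell)=\Theta(\ell^{-5})$.

LEMMA 13. *Suppose that $|D|<5r$ and no move is disjoint from $D$. Then $Y$ has an integral cover, with fixed centers $(a_g)_{g\in F}$, that has at most $k'$ free sets and cost at most $6B+4\eta H$. In particular, $k'\ge0$.*

*Proof.* Let $S_1,\dots,S_k$ be an optimal partition, with empty classes allowed.

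*Step 1: a matching.* We build a set $O\subseteq F$, initially empty, and write $S_i'=S_i\setminus\bigcup_{g\in O}A_g$. Suppose some unmatched $i$ and some $g\in F\setminus O$ satisfy

$$S_i\cap A_g\ne\emptyset\qquad\text{and}\qquad|S_i'\setminus A_g|\le\eta\,|S_i\cap A_g|. \tag{3}$$

Then match $i$ to $g$ and add $g$ to $O$. Continue as long as possible. From now on, $O$ and $S_i'$ have their final values, and $E=F\setminus O$.

If $i$ is matched to $g$, then Lemma 5 gives $\Phi(S_i',a_g)\le6\Phi(S_i)+4\eta\Phi(A_g)$. Use $S_i'\cap Y$ as a load for matched $i$, and as a free set otherwise. This cover has the required cost and $k-|O|=|D|-r+|E|$ free sets. It remains to prove that $|E|\le r/10$.

*Step 2: another way to serve the classes in $E$.* Let $Z=\bigcup_{g\in E}A_g$, and let $\Gamma=C_1\ell^4$ for a large constant $C_1$. We partition $Z$ into *bundles* of two kinds. An *anchored* bundle $P_l$ is disjoint from $A_l$, and its cost is $\Phi(P_l,a_l)$. A *loose* bundle $P$ has cost $\Phi(P)$. We will ensure that

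$$\text{total cost}=O(\ell^9)(B+H),\qquad \text{number of loose bundles}=O(\ell^2)\,\frac{|D|+|E|}{\Gamma}. \tag{4}$$

If $i$ is matched to $g$, put $S_i\cap Z$ into $P_g$.

Now let $i$ be unmatched, with $S_i\cap Z\ne\emptyset$. Choose $g_i\in E$ to maximize $|S_i\cap A_{g_i}|$, and put $R_i=S_i'\setminus A_{g_i}$. Since (3) fails, $|S_i'|\le2|R_i|/\eta$. Call $i$ *narrow* if $|R_i\cap A_l|\ge|R_i|/\Gamma$ for some $l$, and *wide* otherwise.

For narrow $i$, fix such an $l$, and note that $l\ne g_i$. Put $(S_i\cap Z)\setminus A_l$ into $P_l$. If $l\in E$, put $S_i\cap A_l$ into $P_{g_i}$. In every case so far, the set that $S_i$ contributes to a bundle $P_g$ has size at most $(2\Gamma/\eta)|S_i\cap A_g|$. Each $i$ contributes to at most two bundles. By Lemma 5, the anchored bundles cost $O(\Gamma/\eta)(B+H)$ in total.

The union of the wide sets $R_i$ is partitioned both by these sets and by the classes $A_g$, $g\in D\cup E$. Apply Lemma 7 to obtain $I,J$. Make $\bigcup_{i\in I}S_i\cap Z$ a loose bundle, delete $R_I$ from the union, and repeat until the union is empty.

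Each class contains less than a $1/\Gamma$ fraction of $R_I$, so Lemma 7(a) gives $|J|\ge\Gamma/2$. By Lemma 7(c), each class in $J$ loses an $\Omega(1/\ell)$ fraction of its remaining points. So a class is used $O(\ell^2)$ times. This proves the second part of (4).

By Lemma 7(b), the sets $R_I$ have total cost $O(\ell^4)(B+H)$. Lemma 5 with $\rho=2/\eta$ then bounds the cost of the loose bundles by $O(\ell^4/\eta)(B+H)$. This proves the first part.

*Step 3: extracting moves.* We delete points from $Z$ until it is empty. In this step, sizes count only the points that remain in $Z$.

Suppose that some nonempty bundle $P$ has at least a $1/(4\ell)$ fraction of its points in one class $A_g$. Delete this intersection, and call it a *private piece* of $g$. Each bundle yields $O(\ell^2)$ private pieces.

If no bundle has this property, proceed as follows. Choose a power of two $m\le2N$ such that the classes with sizes in $(m/2,m]$ contain at least $|Z|/\ell$ points. Let $Z_0$ be this set of points. As long as some bundle or class meets $Z_0$ but has less than a $1/(2\ell)$ fraction of its points there, remove its points from $Z_0$. Fewer than $|Z|/\ell$ points are removed, so $Z_0$ stays nonempty.

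Apply Lemma 7 to the partitions of $Z_0$ by bundles and by classes, obtaining $I,J$. Each bundle meeting $Z_0$ has less than half of its $Z_0$-points in any one class. So Lemma 7(a) forces $|J|\ge2$.

Each $g\in J$ has $|A_g\cap Z_0|\ge m/(4\ell)$. Hence, for any $c$ and any unit vector $v$,

$$m\,(v\cdot(a_g-c))^2\le8\ell\Big(\Phi(A_g)+\sum_{x\in A_g\cap Z_0}(v\cdot(x-c))^2\Big).$$

Take $c$ to be the mean of $\bigcup_{g\in J}A_g\cap Z_0$, sum over $J$, and use Lemma 7(b). This gives

$$m\,\Phi(a_J)\le O(\ell^3)\Big(\sum_{P\in I}\Phi(P)+\sum_{g\in J}\Phi(A_g)\Big).$$

Call $J$ a *group*, write $m_J=m$, and delete from $Z$ all remaining points of its classes.

The groups are disjoint. By Lemma 7(c), each bundle in $I$ loses an $\Omega(\ell^{-2})$ fraction of its points, so a bundle is charged $O(\ell^3)$ times. By (4), if the constant $C$ in $\lambda$ is large enough, then

$$\sum_Jm_J\,\Phi(a_J)=O(\ell^{15})(B+H)\le\lambda r/40. \tag{5}$$

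*Step 4: counting.* Call $g\in E$ *bad* if one of its private pieces lies in a loose bundle. Call it bad also if its private pieces, measured about the centers of their anchored bundles, cost more than $\lambda$ in total. Recall that each bundle yields $O(\ell^2)$ pieces. By (4), choosing first $C_1$ and then $C$ large, the number $b$ of bad indices satisfies

$$b\le(|D|+|E|)/400+r/80 .$$

A good index in no group would be 0-reducible, and hence a move disjoint from $D$. So every good index lies in a group $J$, and it is $m_J$-reducible. Let $J'$ be the set of good members of $J$.

If $|J'|=1$, then $J$ has a bad member. These groups account for at most $b$ good indices.

If $|J'|\ge2$, then no subset of $J'$ is a move, so $m_J\Phi(a_J)>\lambda\min(|J'|,2r)$. By (5), these groups account for at most $r/40$ good indices.

Altogether,

$$|E|\le2b+\frac r{40}\le\frac{5r+|E|}{200}+\frac r{20},$$

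and so $|E|\le r/10$. ∎

We now complete the proof of Theorem 3. Consider a round in which step 1 ends with $|D|<5r$. By Lemma 11, no move is disjoint from $D$. By Lemmas 13, 9, and 10, the marked classes are replaced by at most $k'/(0.97\cdot0.96)\le1.08k'$ classes. Since $k'\le4.1r$, the new excess is at most

$$r/10+0.08k'\le r/2 .$$

Adding a load $b_g$ to $A_g$ increases its cost by at most $\Phi(b_g,a_g)$. So the new cost is at most

$$H+\frac{2L}{0.97}(6B+4\eta H)\le\Big(1+\frac1\ell\Big)H+13LB .$$

There are at most $\ell$ such rounds, and initially $H=0$. Therefore $H=O(\ell LB)=O(\ell^5B)$ throughout them.

If a round has $|D|\ge5r$, then by Lemmas 12 and 10 the number of classes falls by at least $(1-0.75/0.96)|D|\ge r$. The algorithm stops, with cost

$$H+L\cdot O(H+\ell\lambda r)=O(\ell^{20})(B+H)=O(\ell^{25})\,B .$$

Each round makes polynomially many calls to polynomial-time subroutines. ∎

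**4.4. Proof of Corollary 4.** Let $S_i$ be the samples drawn from the $i$th component. By Chernoff's bound, $w_iN/2\le|S_i|\le2w_iN$ for all $i$, with probability at least $1-\delta/3$.

We use [12, Lemma 5]: given $\Omega(n\log^5(2n/\delta'))$ samples from a logconcave distribution, with a large enough constant, the empirical second moment about the true mean is at most twice the variance in every direction, with probability at least $1-\delta'$. Taking $\delta'=\delta/(3k)$ gives $\mathrm{OPT}\le4N\sum_iw_i\sigma_i^2$. Now apply Theorem 3 with failure probability $\delta/3$. ∎

**4.5. Proof of Lemma 8.** For a fixed center the problem is a semidefinite program, whose dual tells us in which directions the center may be wrong. Cheng, Diakonikolas, and Ge [6] used this idea for robust mean estimation. We let those directions drive a discrete form of Eldan's stochastic localization [10].

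For $c\in\mathbb R^n$, let $\psi(c)$ be the minimum of $\Phi(z,c)$ over $z\in[0,1]^Y$ with $\langle p,z\rangle\ge s$. By the minimax theorem, the dual solution is a positive semidefinite matrix $Q(c)$ of trace 1 such that

$$\psi(c)\le\sum_xz(x)\,(x-c)^TQ(c)(x-c)\quad\text{for every feasible }z.$$

Let $T$ be an optimal subset, which we may assume is nonempty. Put

$$\sigma^2=\Phi(T)/|T|,\qquad\Delta(c)=(\mu(T)-c)^TQ(c)(\mu(T)-c).$$

Taking $z=T$ gives $\psi(c)\le\Phi(T)+|T|\Delta(c)$. So it suffices to generate a center with $\Delta(c)\le\sigma^2$. We call such a center *good*. The algorithm returns the cheapest $z$ over all the centers it generates.

Fix $x_0\in T$, and let $R$ be the largest distance from $x_0$ to a point of $T$. The algorithm tries all of the at most $N^2$ possibilities for $(x_0,R)$. If $R=0$, then $x_0$ is good. Otherwise $\sigma^2\ge R^2/(2N)$.

Let $q_0$ be uniform on the points of $Y$ within distance $R$ of $x_0$, and put $h=1/(18R)$. Given $q_t$, let $c_t=\mu(q_t)$. Choose $v$ from an orthonormal eigenbasis of $Q(c_t)$, with probability equal to its eigenvalue, and choose a uniform sign $\xi$. Set

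$$q_{t+1}(x)=q_t(x)\,(1+\xi y(x)),\qquad y(x)=h\,v\cdot(x-c_t).$$

On the support we have $|y|\le1/9$, and $y$ has mean zero under $q_t$. So $q_{t+1}$ is a probability distribution.

Consider the potential

$$\Psi_t=\prod_{x\in T}q_t(x)^{9/|T|}.$$

It satisfies $\Psi_t\le1$ and $\Psi_0\ge N^{-9}$. Let $\bar y$ be the average of $y$ over $T$. The average of $y^2$ over $T$ is at most $\bar y^2+h^2\sigma^2$. We have $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $\cosh a\ge e^{a^2/3}$ for $|a|\le1$. Therefore

$$\mathsf E_\xi\frac{\Psi_{t+1}}{\Psi_t}\ge\cosh(9\bar y)\,e^{-9\bar y^2-9h^2\sigma^2}\ge e^{18\bar y^2-9h^2\sigma^2}.$$

Also $\mathsf E_v\bar y^2=h^2\Delta(c_t)$. If $c_t$ is not good, Jensen's inequality shows that the expected ratio is at least $e^{9h^2\sigma^2}\ge e^{1/(72N)}$.

Hence $\Psi_te^{-t/(72N)}$, stopped at the first good center, is a submartingale. At time $t_0=\lceil720N\ln(2N)\rceil$ we obtain

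$$N^{-9}\le\Pr(\text{a good center occurs before }t_0)+(2N)^{-10}.$$

A run therefore succeeds with probability at least $N^{-9}/2$, and polynomially many runs suffice. ∎

## 5. Concluding remarks.

We have shown that the spectral cost of an arbitrary point set can be minimized within a polylogarithmic factor, and that a constant factor is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponents in Theorems 2 and 3 are far apart, and we do not know whether $O(\log N)$ is achievable.

Our ratio depends on $N$, so projection still has the better guarantee when $k$ is small. It would be interesting to obtain a ratio polylogarithmic in $k$ alone. The example in section 1.2 shows that the usual route, contracting the classes of a preliminary solution to their means, fails for this objective.

Finally, the running time is a polynomial of high degree. Much of it comes from Lemma 8. A faster version of that lemma, even with a polylogarithmic loss in place of the factor 2, would preserve a polylogarithmic guarantee.
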